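# A Short Proof of a Corrected Tracking Bound for Cyclic Stochastic Approximation with Disturbance on Input

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the theorem of Granichin and Erofeeva (2018) on tracking a drifting minimum by cyclic stochastic approximation. The theorem is false as printed, already for a scalar quadratic loss, so we prove a corrected version. We assume blockwise strong monotonicity toward the minimum, Lipschitz gradients, mean-square bounds on the noise, the drift and the variation of the loss, independent test perturbations, and a small constant step. The proof is self-contained and consists of one second-moment identity and the triangle inequality. It gives a bound at every cycle, whose drift term is sharp as the step tends to zero. The published constant is recovered when the drift is sufficiently slow and the perturbation amplitude is at least one.

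*Keywords*: stochastic approximation, simultaneous perturbation, cyclic updates, drifting minimum, bounded noise

## 1. INTRODUCTION

Sensor networks often have to follow many changing parameters while measuring only noisy values of a loss function. Simultaneous perturbation methods [1] suit this setting, because one update needs two measurements in any dimension. With a constant step, these methods can follow a moving minimum under bounded noise that need not be centered [2, 3]. Cyclic methods [4, 5] reduce the cost further by changing one block of coordinates at a time.

Granichin and Erofeeva [6] combined the two ideas. Their main result, Theorem 1, is an explicit asymptotic bound on the mean-square error. The only argument for it known to us is the original one. It adapts a one-step inequality from [3], sums over the blocks, and applies a lemma on nonlinear recursions from [2].

That theorem cannot be proved as stated. For a small step $\alpha$ its bound grows like $\alpha^{-1/2}$, whereas the lag behind a steadily moving minimum grows like $\alpha^{-1}$. Its noise terms contain incorrect powers of the perturbation amplitude, and two of its assumptions need repair. We give a counterexample for each of these defects. Under the repaired assumptions, with the independence assumption read jointly, we prove a valid bound and derive the published one in an explicit range of parameters.

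The simplification concerns the fact that the two measurements in an update come from functions with different minima. Expanding the squared error around a single minimum produces products of the drift, the gradient and the Taylor remainder, each of which must be estimated. We instead write the update, up to the remainder, as a *convex combination of two randomized gradient steps, each of which contracts toward its own minimum*. The drift and the remainder then enter only through the triangle inequality, and these products never arise. No lemma from [2, 3, 6] is used.

The other ingredients are known. Wilson, Veeravalli and Nedić [7] handle drift by the triangle inequality in $L^2$. Constant-step tracking bounds for gradient methods appear in [8, 9], and a lag of order $\alpha^{-1}$ is familiar in that setting. Our final induction is a variant of Lemma 1 of Dalalyan and Karagulyan [10]. Li and Spall [11] use a recursion of the same kind for sampling with simultaneous perturbations.

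Section 2 states the problem and the corrected theorem. Section 3 compares it with the published bound, Section 4 contains the examples, and Section 5 concludes. Both theorems are proved in the Appendix.

## 2. CYCLIC TRACKING WITH RANDOMIZED INPUT

### 2.1. The Nonstationary Problem

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathrm E|X|^2)^{1/2}$ for the mean-square norm. At time $t=1,2,\ldots$ one chooses $x_t\in\mathbb R^d$ and observes

$$y_t=f_{w_t}(x_t)+v_t.$$

Here the functions $f_w$ are differentiable, $w_t$ is uncontrolled, and $v_t$ is noise.

Let $\mathcal F_t$ be generated by $w_s,x_s,v_s$ for $s\le t$. The target $\theta_t$ is an $\mathcal F_{t-1}$-measurable minimum point of $\mathrm E_{\mathcal F_{t-1}}f_{w_t}(\cdot)$. The initial target $\theta_0$ and the initial estimate $\widehat\theta_0$ are nonrandom.

### 2.2. The Cyclic Algorithm

Cycle $T=0,1,\ldots$ consists of the times $2kT+1,\ldots,2k(T+1)$. In each cycle the coordinates are partitioned into $k$ blocks of size at most $p$; one may always take $p=d$. The partition is nonrandom and may change from cycle to cycle. For $t=2kT+2u$, $u=1,\ldots,k$, let $A_{t-1}=A_t$ be the coordinate projection onto block $u$.

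Let $\Delta_T\in\mathbb R^d$ have independent components equal to $\pm1$ with probability $1/2$. Fix $\alpha>0$ and $\beta^\pm\ge0$ with $\beta=\beta^++\beta^->0$. For even $t$ in cycle $T$, the algorithm of [6] is

$$
\begin{cases}
x_{t-1}=A_t(\widehat\theta_{t-2}-\beta^-\Delta_T),\qquad x_t=A_t(\widehat\theta_{t-2}+\beta^+\Delta_T),\\[1mm]
\widehat\theta_{t-1}=\widehat\theta_{t-2},\qquad
\widehat\theta_t=\widehat\theta_{t-2}-\alpha A_t\Delta_T\,\dfrac{y_t-y_{t-1}}{\beta}.
\end{cases}\tag{1}
$$

Since $x_t-x_{t-1}=\beta A_t\Delta_T$, the estimate $\widehat\theta_t$ is $\mathcal F_t$-measurable.

### 2.3. Upper Bound on the Mean-Square Error

We measure the error after $T$ cycles in two ways:

$$
r_T=\|\widehat\theta_{2kT}-\theta_{2kT}\|,\qquad
\nu_T=\Big\|\widehat\theta_{2kT}-\sum_{u=1}^kA_{2k(T-1)+2u}\,\theta_{2k(T-1)+2u}\Big\|.
$$

The second quantity compares each block with the target at the time of its last update. It is the residual estimated in the proof in [6].

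**Definition.** A number $L$ is an *asymptotic upper bound* for the residual if $\limsup_{T\to\infty}\nu_T\le L$.

This property is called an asymptotically optimal weak upper bound in [6].

Put $g_t(x)=f_{w_t}(A_tx)$. The following *assumptions*, numbered as in [6], are imposed for all $x,x'\in\mathbb R^d$.

1. $(x-\theta_t)^\top\mathrm E_{\mathcal F_{t-1}}\nabla g_t(x)\ge\mu|A_t(x-\theta_t)|^2$, *where $\mu>0$.*
2. $|\nabla g_t(x)-\nabla g_t(x')|\le M|A_t(x-x')|$, *where $M\ge\mu$.*
3. $\|\nabla g_t(\theta_t)\|^2\le c_2$.
4. $\|A_t(\theta_s-\theta_{s-1})\|\le\delta$ *whenever $s$ and $t$ belong to the same cycle.*
5. $\mathrm E_{\mathcal F_{t-2}}\big(g_t(x)-g_{t-1}(x)\big)^2\le c_3|A_t(x-\theta_{t-2})|^2+c_4$ *for even $t$.*
6. $\|v_t-v_{t-1}\|\le c_v$ *for even $t$.*
7. *For even $t$ in cycle $T$, the vector $\Delta_T$ is independent of* $(\widehat\theta_{2kT},w_{t-1},w_t,\theta_{t-1},\theta_t,v_t-v_{t-1})$.

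Assumptions 1, 2 and 6 are those of [6], and assumption 3 keeps only one of the three inequalities required there. The others differ from the printed text as follows.

- In [6], assumption 4 bounds the motion of a block only while it is active. The two versions agree for $k=1$. For $k>1$ the printed version allows an unbounded error (Example 3).
- In [6], assumption 5 is stated for all $x$, but its left side is evaluated only at the minimum points. This also allows an unbounded error (Example 4). We put $x$ on the left and square the norm on the right, which, as we recall it, is the form used in [3]. The unsquared norm is covered by the Remark in Section 3.
- In [6], assumption 7 lists only the $w_t$ and the noise differences. We read it as joint independence, and we make explicit that $\Delta_T$ is drawn afresh and that the target does not react to it.

Set

$$\kappa=\mu-\alpha p\Big(M^2+\frac{c_3}{\beta^2}\Big),\qquad \sigma^2=c_2+\frac{c_4+c_v^2}{\beta^2}.$$

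**Theorem 1.** *Let assumptions 1–7 hold, and let $\alpha$ be small enough that $\kappa>0$. Then $\alpha\kappa\le1/4$, and for every $T\ge1$ the estimates (1) satisfy*

$$\max\{r_T,\nu_T\}\le L+(1-\alpha\kappa)^Tr_0,$$

*where*

$$
L=\sigma\sqrt{\frac{\alpha d}{\kappa}}+\frac{\beta Mp\sqrt d}{2\kappa}+\frac{2k\sqrt k\,\delta}{\alpha\kappa}.\tag{2}
$$

*In particular, $L$ is an asymptotic upper bound for the residual.*

The three terms of (2) account for the noise, the finite-difference error and the lag. See the Appendix for the proof.

## 3. COMPARISON WITH THE PUBLISHED BOUND

The constants in [6] are

$$
\begin{aligned}
\gamma&=3d\,(M^2d+c_3/\beta),\qquad m=2(\mu-\alpha\gamma),\\
b&=2\beta Md\sqrt d\,(1+6\alpha Md)+\delta(M+2\mu+6\alpha M^2d^2),\\
l&=2\alpha d\Big(c_v^2+3c_4/\beta+3d\big(c_2+M^2(\delta+2\beta\sqrt d)^2\big)\Big)\\
&\quad+2\delta\big(4\beta Md\sqrt d+M\delta+c_1+3\mu\delta^2\big)+2bk\sqrt k\,\delta+\frac{1-\alpha m}{\alpha}\,\delta^2,
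\end{aligned}\tag{3}
$$

where $c_1\ge0$ bounds $|\mathrm E\nabla g_t(\theta_t)|$. Since $\mu^2\le M^2<2\gamma$, the step-size condition of [6] always reduces to $0<\alpha<\mu/\gamma$. Under this condition, Theorem 1 of [6] asserts the asymptotic upper bound

$$\bar L=\frac{\sqrt k\,\big(b+\sqrt{b^2+ml}\,\big)}{m}.$$

**Theorem 2.** *Let assumptions 1–7 hold and $0<\alpha<\mu/\gamma$. Suppose that $\beta\ge1$ or $c_3=c_4=c_v=0$. Then $\kappa>0$ and*

$$L\le\bar L+\frac{\sqrt k\,(8k\delta-\alpha b)}{2\alpha m}.\tag{4}$$

*Hence $\bar L$ is an asymptotic upper bound whenever $8k\delta\le\alpha b$.*

*The same statements hold for every $\beta>0$ if $c_v^2$, $c_3/\beta$, $c_4/\beta$ are replaced in (3) by $c_v^2/\beta^2$, $c_3/\beta^2$, $c_4/\beta^2$.*

The proof is in the Appendix. Thus, under assumptions 1–7, the published formula becomes valid once the powers of $\beta$ are corrected and the lag term $4k\sqrt k\,\delta/(\alpha m)$ is added.

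*Remark.* Suppose that assumption 5 holds with the unsquared norm on the right. Since $a\le a^2+1/4$, Theorem 1 applies with $c_4+c_3/4$ in place of $c_4$. For $\beta\ge1$ and $0<\alpha<\mu/\gamma$, the resulting $L$ still satisfies (4) with the constants (3) unchanged. This is checked at the end of the Appendix.

## 4. EXAMPLES

In all the examples the losses and the noise are nonrandom, and the vectors $\Delta_T$ are independent.

**Example 1 (the published bound fails).** Let $d=k=1$, $\beta^\pm=\beta/2$, and

$$f_{w_t}(x)=\tfrac12(x-\theta_t)^2,\qquad \theta_{2T-1}=\theta_{2T}=T\delta,\qquad v_{2T-1}=0,\quad v_{2T}=c_v.$$

Both the assumptions of [6] and ours hold with $\mu=M=1$ and $c_1=c_2=c_3=c_4=0$. Every $\alpha\in(0,1/3)$ is admissible. By (1), the error $\xi_T=\widehat\theta_{2T}-\theta_{2T}$ satisfies

$$\xi_{T+1}=(1-\alpha)(\xi_T-\delta)-\alpha\Delta_Tc_v/\beta.$$

Its limiting mean and variance give

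$$\lim_{T\to\infty}\nu_T^2=\frac{(1-\alpha)^2\delta^2}{\alpha^2}+\frac{\alpha c_v^2}{(2-\alpha)\beta^2}.$$

The table lists rounded values. In the last row the offset $1$ is moved from $v_{2T}$ into $f_{w_{2T}}$, which leaves the observations unchanged.

| $\alpha$ | $\beta$ | $\delta$ | $c_v$ | $c_4$ | Published $\bar L$ | $\lim\nu_T$ | $L$ from (2) |
|---|---|---|---|---|---|---|---|
| 0.001 | 1 | 1 | 0 | 0 | 25.3 | 999 | 2002.5 |
| 0.1 | 0.01 | 0 | 1 | 0 | 0.40 | 22.9 | 33.3 |
| 0.1 | 0.01 | 0 | 0 | 1 | 6.57 | 22.9 | 33.3 |

The dependence of $\bar L$ on each of $\delta$, $c_v$ and $c_4$ therefore needs correction.

**Example 2 (the lag term is sharp).** Let $d=k$, and update the coordinates one at a time in a fixed order. Take $v_t=0$, $\beta^-=0$, $\theta_t=t\delta(1,\ldots,1)^\top$, and

$$f_{w_t}(x)=\tfrac12|x-\theta_t|^2-\tfrac12|(I-A_t)\theta_t|^2.$$

Then $g_t(x)=\frac12|A_t(x-\theta_t)|^2$. Assumptions 1–7 hold with $\mu=M=1$, $c_2=c_v=0$, $c_3=2\delta^2$ and $c_4=9\delta^4/2$.

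From one update of a coordinate to the next, its mean lag $\lambda$ becomes $(1-\alpha)(\lambda+2k\delta)$. Hence, for $\alpha<1$,

$$\liminf_{T\to\infty}\nu_T\ge2k\sqrt k\,\delta\,(1-\alpha)/\alpha.$$

For fixed $\delta,\beta>0$, the ratio of the right side to $L$ tends to $1$ as $\alpha\to0$.

**Example 3 (assumption 4).** Keep the form of the losses in Example 2, with $d=k=2$. Let the second coordinate of the target be zero. Let the first move only at the times $4T+3$, when it is inactive, and let it then increase by $T$.

The printed assumptions hold with $\delta=0$ and all constants $c_i,c_v$ equal to zero. However, the mean lag of the first coordinate satisfies $\lambda_{T+1}=(1-\alpha)(\lambda_T+T)$, so it tends to infinity.

**Example 4 (assumption 5).** Let $d=k=1$, $v_t=0$, $\beta^+=1$ and $\beta^-=0$. Take $f_{w_t}(x)=x^2$ for even $t$ and $x^2/2$ for odd $t$. The printed assumptions hold with $\mu=1$, $M=2$ and all other constants zero. One update is

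$$x\mapsto(1-2\alpha)x-\alpha\Delta_T(x^2/2+1).$$

For every admissible step $\alpha<1/12$, this map at least doubles $|x|$ when $|x|\ge6/\alpha$. Estimates started there diverge.

**Example 5 (the step-size condition).** Let $d=k=1$, $v_t=0$, $\beta^\pm=\beta/2$, $\theta_t=(-1)^t$ and $f_{w_t}(x)=\frac12(x-\theta_t)^2$. Assumptions 1–7 hold with $\mu=M=1$, $\delta=2$, $c_2=c_v=0$ and $c_3=c_4=8$.

An update multiplies the estimate by $1-\alpha+2\alpha\Delta_T/\beta$. It therefore multiplies the second moment by $(1-\alpha)^2+4\alpha^2/\beta^2$. For $\beta=10^{-3}$ and $\alpha=10^{-5}$ this factor exceeds $1$, although $\alpha<\mu/\gamma=1/24003$. So the published step-size condition does not ensure stability for small $\beta$.

## 5. CONCLUSION

Splitting the two-measurement update into two gradient steps reduces the analysis of cyclic tracking to one second-moment identity. Under assumptions 1–7 and the condition $\kappa>0$, this gives the bound (2) with geometric forgetting of the initial error. The bound of [6] is false in general, but it follows from (2) in the range given by Theorem 2. We do not claim that this range is the largest possible. The sensor-network bound in Theorem 2 of [6] is derived from the same formula, and its revision is not undertaken here.

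## APPENDIX

**Proof of Theorem 1.** Since $p\ge1$ and $M\ge\mu$, we have $0<\alpha\kappa\le\alpha\mu(1-\alpha\mu)\le1/4$. Put

$$q=\sqrt{1-2\alpha\kappa}\le1-\alpha\kappa,\qquad \Phi_n(a)=\sqrt{q^2a^2+2\alpha^2n\sigma^2}.$$

On $a\ge0$, the function $\Phi_n$ is nondecreasing and Lipschitz with constant $q$.

Fix a cycle $T$ with $r_T<\infty$; this holds for $T=0$ and propagates by (A.4) below. Write $\tau=2kT$ and $x=\widehat\theta_\tau$. For an even time $t$ in this cycle, let

$$A=A_t,\qquad n=\operatorname{rank}A\le p,\qquad D=A\Delta_T,\qquad a=\|A(x-\theta_\tau)\|.$$

Then $\mathrm ED=0$, $\mathrm EDD^\top=A$ and $|D|^2=n$.

*Step 1: splitting the update.* The block is updated once in the cycle, and $g_{t-1},g_t$ depend only on this block. Therefore

$$A\widehat\theta_{\tau+2k}=Ax-\frac\alpha\beta D\big(g_t(x+\beta^+D)-g_{t-1}(x-\beta^-D)+v_t-v_{t-1}\big).$$

For $s\in\{t-1,t\}$ define

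$$z_s=Ax-\alpha D\big(D^\top\nabla g_s(x)+\zeta\big),\qquad \zeta=\frac{g_t(x)-g_{t-1}(x)+v_t-v_{t-1}}{\beta}.$$

Expand $g_t$ and $g_{t-1}$ to first order at $x$. By assumption 2, the remainders are at most $Mn(\beta^\pm)^2/2$ in absolute value. Since $(\beta^+)^2+(\beta^-)^2\le\beta^2$, we obtain

$$A\widehat\theta_{\tau+2k}=\frac{\beta^+}{\beta}z_t+\frac{\beta^-}{\beta}z_{t-1}+\rho,\qquad|\rho|\le\tfrac12\alpha\beta Mp\sqrt n.\tag{A.1}$$

*Step 2: each $z_s$ contracts toward its own minimum.* Let $e=A(x-\theta_s)$ and $R=a+(s-\tau)\delta$. By assumption 4, both $\|e\|$ and $\|A(x-\theta_{t-2})\|$ are at most $R$.

The point $x$ is $\mathcal F_{t-2}$-measurable, so it may be substituted into assumptions 1 and 5. Assumption 1, assumptions 2–3 and assumptions 5–6 give, respectively,

$$
\mathrm E\,e^\top\nabla g_s(x)\ge\mu\|e\|^2,\qquad
\|\nabla g_s(x)\|^2\le2M^2\|e\|^2+2c_2,\qquad
\|\zeta\|^2\le\frac{2(c_3R^2+c_4+c_v^2)}{\beta^2}.
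$$

By assumption 7, $D$ is independent of $(e,\nabla g_s(x),\zeta)$. Averaging over $D$ first, we get

$$
\begin{aligned}
\|z_s-A\theta_s\|^2&=\|e\|^2-2\alpha\,\mathrm E\,e^\top\nabla g_s(x)+\alpha^2n\big(\|\nabla g_s(x)\|^2+\|\zeta\|^2\big)\\
&\le(1-2\alpha\mu+2\alpha^2pM^2)\|e\|^2+\frac{2\alpha^2pc_3}{\beta^2}R^2+2\alpha^2n\sigma^2\\
&\le\Phi_n(R)^2.
\end{aligned}\tag{A.2}
$$

The last line uses $\|e\|\le R$ and $1-2\alpha\mu+2\alpha^2pM^2\ge(1-\alpha\mu)^2\ge0$.

*Step 3: adding the drift and the blocks.* Let $t'$ be either $t$ or $\tau+2k$. By (A.2), assumption 4 and the Lipschitz property of $\Phi_n$,

$$\|z_s-A\theta_{t'}\|\le\Phi_n\big(a+(s-\tau)\delta\big)+(t'-s)\delta\le\Phi_n(a)+2k\delta.$$

This holds for both values of $s$, and hence for the convex combination in (A.1). Thus

$$\|A(\widehat\theta_{\tau+2k}-\theta_{t'})\|\le\Phi_n(a)+2k\delta+\tfrac12\alpha\beta Mp\sqrt n.\tag{A.3}$$

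Over the $k$ blocks we have $\sum a^2=r_T^2$ and $\sum n=d$, so $\sum\Phi_n(a)^2=\Phi_d(r_T)^2$. The squares of the left sides of (A.3) sum to $\nu_{T+1}^2$ if $t'=t$, and to $r_{T+1}^2$ if $t'=\tau+2k$. The triangle inequality in $\mathbb R^k$ gives

$$\max\{r_{T+1},\nu_{T+1}\}\le\Phi_d(r_T)+h,\qquad h=2k\sqrt k\,\delta+\tfrac12\alpha\beta Mp\sqrt d.\tag{A.4}$$

*Step 4: induction.* The number $S=\sigma\sqrt{\alpha d/\kappa}$ satisfies $\Phi_d(S)=S$, and $L=S+h/(\alpha\kappa)$. If $r_T\le L+\varepsilon$ with $\varepsilon\ge0$, then

$$\Phi_d(r_T)+h\le S+(1-\alpha\kappa)\Big(\frac h{\alpha\kappa}+\varepsilon\Big)+h=L+(1-\alpha\kappa)\varepsilon.$$

Starting from $\varepsilon=r_0$ and applying (A.4) repeatedly proves the theorem. ∎

**Proof of Theorem 2.** In each case of the theorem, $p(M^2+c_3/\beta^2)\le\gamma$, so $\kappa\ge m/2>0$. Also $\alpha m\le\mu^2/(2\gamma)<1$, so every summand of $l$ is nonnegative. Dropping summands gives $l\ge2\alpha d\sigma^2$ and $b\ge2\beta Md\sqrt d$. Therefore

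$$L\le\sqrt{\frac lm}+\frac b{2m}+\frac{4k\sqrt k\,\delta}{\alpha m}
\le\sqrt k\,\Big(\frac{\sqrt{b^2+ml}}m+\frac b{2m}\Big)+\frac{4k\sqrt k\,\delta}{\alpha m}.$$

The last expression equals the right side of (4). ∎

**Proof of the Remark.** Replacing $c_4$ by $c_4+c_3/4$ increases the square of the first term of (2) by at most $\alpha dc_3/(2\beta^2m)$. For $\beta\ge1$, the condition $\alpha\gamma<\mu$ bounds this increase by $\mu/(6m)$. That is at most $b^2/m^2$, because $b\ge2\mu\ge m$. The first term of (2) thus remains at most $\sqrt{b^2+ml}/m$, which is all that the proof of (4) requires. ∎
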